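# Dual-Valued Effective Information and a Logarithmic Law for Causal Emergence in Stationary Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how deterministic a macro-scale is guaranteed to be when a Markov chain forgets its initial state slowly. Let $I_t$ be the mutual information between times $0$ and $t$ of a finite stationary chain, and weight macro-states by their stationary mass. Suppose that $I_T\ge(1-\eta)I_1$, where $0<\eta\le\frac12$, $T\ge2$ and $I_1\ge\eta^{-1}\log T$. Then some coarse-graining of entropy at least $\frac23I_T$ has effectiveness at least $1-144\eta/\log T$. Conversely, for all such $\eta$ and $T$, there are symmetric chains satisfying these hypotheses on which every nonconstant coarse-graining has effectiveness at most $1-\eta/(51\log T)$. In particular, no Cheeger-type bound with a power of $T$ exists. The obstruction is an entropy inequality for partitions of high-dimensional flat tori.

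For irreducible continuous-time chains, we also show that the infinitesimal part of the dual-valued effective information, taken at times $t$ and $2t$, bounds from both sides the distance to a lossless reversible macro-scale. Finally, we prove the conjectured inequality $\mathrm{EI}\le\log\sum_i\sigma_i^p$ for $0<p\le2$, and show that singular values do not determine the attainable effectiveness.

**Key words.** dual-valued effective information, causal emergence, coarse-graining, Cheeger inequality, Fisher information, flat torus

## 1. Introduction

Causal emergence was introduced by Hoel, Albantakis and Tononi [7] in 2013 to describe systems whose macro-states obey sharper causal laws than their micro-states. Its basic measures are the effective information (EI) of a transitional probability matrix (TPM) and the effectiveness, which is EI divided by the entropy of the intervention. A central problem is to decide, without examining all partitions, whether a highly effective macro-scale exists and how many states it has.

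Faccin, Schaub and Delvenne (2021) [4] selected partitions by heuristically maximizing a regularized time-lagged mutual information. Eberhardt and Lee (2022) [3] pointed out that choosing the intervention afresh at each scale can make the scales inconsistent. Zhang *et al.* (2024) [19] interpreted emergence as the appearance of reversible macro-dynamics, measured it by singular values, and conjectured an inequality between EI and Schatten norms. Wei, Ding and Wei (2024) [17] extended EI and the Ky Fan norms to dual matrices. They proved that a dual TPM is dynamically reversible only if it is a permutation matrix. They also observed numerically that an infinitesimal part built from time differences reveals the number of classes when the singular values have no visible gap.

Two other lines of work are relevant. Lee, Oveis Gharan and Trevisan (2014) [10] and Y. Li (2026) [13] proved higher-order Cheeger inequalities, which turn eigenvalues near $1$ into nearly invariant sets. Makarychev *et al.* (2002) [14] showed that common information can be extracted from many independent copies of a triple whose conditional mutual informations are small. Wentworth and Lorell (2025) [18] proved approximate uniqueness of such common variables and proposed time-scale separation in Markov chains as an example.

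These results leave open the quantitative question behind the observation in [17]: *if effective information decays slowly in time, how good a macro-scale must exist?* A macro-variable with entropy $H$ and one-step conditional entropy $N$ preserves at least $H-TN$ nats for $T$ steps. By analogy with Cheeger's inequality, one would expect that losing only a fraction $\eta$ of the information in $T$ steps forces a macro-variable whose relative noise $N/H$ is at most a power of $\eta/T$.

Our main result, Theorem 4.1, shows that the correct worst-case order is
$$\frac NH\asymp\frac{\eta}{\log T}\qquad\Big(0<\eta\le\tfrac12,\quad T\ge2,\quad I_1\ge\eta^{-1}\log T\Big).$$
The upper bound combines the conditional-copy method of [14] with the one-shot sampling methods of [11, 12]. The lower bound is the principal new ingredient. It uses tori with long dual vectors, which Khot and Naor [9] used as obstructions to metric embeddings, together with a Fisher information argument that applies to every partition.

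Thus the relevant indicator is the derivative of EI with respect to $\log t$. This derivative is the infinitesimal part of the dual-valued EI at the dual time $t(1+\epsilon)$.

Throughout, the intervention is the stationary distribution, and macro-states inherit its weights. For doubly stochastic chains and classes of equal size, this is the uniform intervention of [7, 17]. Our results on coarse-grainings do not concern unequal classes that are reweighted uniformly.

Section 2 fixes notation. Section 3 constructs coarse-grainings and relates them to the dual-valued EI. Section 4 proves the logarithmic law. Section 5 treats singular values, and Section 6 concludes.

## 2. Preliminaries

Logarithms are natural. We write $\mathrm{KL}$ for relative entropy and $\mathrm{TV}\in[0,1]$ for total variation distance. Dual numbers $a+b\epsilon$, with $\epsilon^2=0$, are ordered lexicographically. A TPM is a nonnegative matrix whose columns sum to $1$, and a dual TPM (DTPM) is a dual matrix with the same two properties.

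For a TPM $\mathbf M$ and a probability vector $\mu$, put
$$\mathrm{EI}_\mu(\mathbf M)=\sum_{x,y}\mu_xM_{yx}\log\frac{M_{yx}}{(\mathbf M\mu)_y}.$$
For uniform $\mu$ this is $\mathrm{EI}(\mathbf M)$. When $\mathbf M_{\rm s}$ is positive, the dual continuation of [17] is
$$\mathrm{EI_d}(\mathbf M_{\rm s}+\mathbf M_{\rm i}\epsilon)=\mathrm{EI}_\mu(\mathbf M_{\rm s})+\mathcal D_{\mathbf M_{\rm i}}\mathrm{EI}_\mu(\mathbf M_{\rm s})\,\epsilon ,$$
where $\mathcal D$ is the Gâteaux derivative. For uniform $\mu$ it agrees with the dual-valued EI of [17], up to the base of the logarithm.

Let $(X_t)$ be a two-sided stationary Markov chain on a finite set, with TPM $\mathbf P$ and a positive stationary distribution $\mu$. Detailed balance is not assumed. Time is discrete, except where a generator $\mathbf Q$ is specified, in which case $\mathbf P^t=e^{t\mathbf Q}$. Lemma 2.1 and Sections 3.1–3.3 apply to both cases. Set
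$$I_t=I(X_0;X_t)=\mathrm{EI}_\mu(\mathbf P^t).$$

We use four standard facts.

- **(F1)** Pinsker's inequality: $\mathrm{TV}^2\le\frac12\mathrm{KL}$.
- **(F2)** If $U-X-Y$ is a Markov chain and any two conditional laws of $Y$ given $X$ are within total variation $\theta$, then $I(U;Y)\le\theta I(U;X)$ [2].
- **(F3)** The Gaussian Poincaré inequality: $\mathbb E|w(G)-\mathbb Ew(G)|^2\le\mathbb E\|\nabla w(G)\|_F^2$ for a standard Gaussian vector $G$ and a smooth Lipschitz map $w$.
- **(F4)** Siegel's theorem [15]: for $d\ge2$ and nonnegative integrable $\varphi$, the mean of $\sum_{\xi\in\Gamma\setminus\{0\}}\varphi(\xi)$ over lattices $\Gamma\subset\mathbb R^d$ of covolume $1$ equals $\int\varphi$.

The following monotonicity is also well known.

**Lemma 2.1.** *For fixed $u>0$, the difference $I_t-I_{t+u}$ is nonnegative and nonincreasing in $t$. Moreover,*
$$\delta_t:=I_t-I_{2t}=I(X_t;X_{2t}\mid X_0)=I(X_0;X_t\mid X_{2t}).$$

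*Proof.* Stationarity, the Markov property and the chain rule give
$$I_t-I_{t+u}=I(X_u;X_{t+u}\mid X_0)=I(X_0;X_t\mid X_{t+u}).$$
The middle expression is nonincreasing in $t$ by data processing. ∎

## 3. Nearly Reversible Coarse-Grainings

This section shows that $\delta_t$ measures how far the chain is from having a reversible macro-scale that loses no information.

### 3.1. Definitions

**Definition 3.1.** A coarse-graining is a map $f$ from the state space to a finite set. Write $f_t=f(X_t)$ and $H(f)=H(f_0)$. The *noise*, *loss* and *defect* of $f$ at lag $t$ are
$$N_t(f)=H(f_t\mid f_0),\qquad L_t(f)=I_t-I(f_0;f_t),\qquad D_t(f)=N_t(f)+L_t(f).$$
Put $D_t^*=\min_fD_t(f)$. The *effectiveness* of a nonconstant $f$ is
$$\mathrm{Eff}(f)=\frac{I(f_0;f_1)}{H(f)}=1-\frac{N_1(f)}{H(f)}.$$

By stationarity, $N_t(f)$ also equals $H(f_0\mid f_t)$. Hence $N_1(f)=0$ exactly when the reduced TPM is a permutation matrix, which is dynamical reversibility in the sense of [17, 19]. We call $e^{H(f)}$ the *effective classification number*. It equals $k$ when there are $k$ classes of equal mass. Minimizing $D_t$ is equivalent to maximizing the objective $I(f_0;f_t)-\frac12H(f)$ of [4].

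### 3.2. Properties

**Proposition 3.2.** *For coarse-grainings $f,g$ and lags $0<u\le t$:*

1. *$D_t(f)\ge\delta_t$ and $|H(f)-I_t|\le D_t(f)$.*
2. *$D_t(f)\le2H(f_t\mid X_0)+3I(X_0;X_t\mid f_0)$.*
3. *$N_u(f)\le2D_t(f)$.*
4. *Outside a set of $\mu$-mass at most $D_t(f)+D_t(g)$, the maps $f$ and $g$ induce the same partition.*

*Proof.* Put $c=I(X_0;X_t\mid f_0)=I_t-I(f_0;X_t)$. Then $c\le L_t(f)$ and $H(f)\ge I_t-c$. Also,
$$H(f)-I_t=N_t(f)-L_t(f).\tag{3.1}$$

(1) The second claim follows from (3.1). For the first,
$$I_{2t}\ge H(f)-N_{2t}(f)\ge H(f)-2N_t(f)=I_t-D_t(f).$$

(2) We have $N_t(f)=H(f_t\mid X_0)+I(f_t;X_0\mid f_0)\le H(f_t\mid X_0)+c$. By (3.1), $L_t(f)\le c+N_t(f)$. Combine the two bounds.

(3) Write $N_u(f)=H(f_u\mid X_0)+I(f_u;X_0\mid f_0)$. By the Markov property, the first term is at most $H(f_u\mid X_{u-t})\le N_t(f)$. The second is at most
$$I(X_{u+t};X_0\mid f_0)+H(f_u\mid X_{u+t})\le c+N_t(f).$$

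(4) Following the uniqueness argument of [18],
$$H(g_0\mid f_0)\le H(g_0\mid X_t)+I(g_0;X_t\mid f_0)\le N_t(g)+L_t(f).$$
The same holds with $f$ and $g$ exchanged. Every distribution $p$ satisfies $1-\max p\le H(p)$. Therefore, outside a set of the stated mass, $g$ equals its best predictor from $f$, and $f$ equals its best predictor from $g$. ∎

### 3.3. The Optimal Defect

Define the increasing function
$$\omega(\delta)=\min\{10\delta+4,\ 704\,\delta\log(e+1/\delta)\},\qquad\omega(0)=0.$$

**Theorem 3.3.** *Every finite stationary Markov chain satisfies $\delta_t\le D_t^*\le\omega(\delta_t)$ at every lag $t>0$.*

The proof needs two lemmas. Both concern a finite-valued Markov triple $U-X-Y$, for which we put
$$\alpha=I(X;Y\mid U),\qquad\beta=I(U;X\mid Y),$$
$$\Phi(f)=2H(f(X)\mid U)+3I(X;Y\mid f(X)).$$
Let $p_x$ and $q_u$ be the laws of $Y$ given $X=x$ and given $U=u$, so that $\alpha=\mathbb E\,\mathrm{KL}(p_X\|q_U)$. Let $Y'$ have law $p_X$ conditionally on $(U,X,Y)$.

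The first lemma uses the exponential race of [12] and the rank estimate of [11].

**Lemma 3.4.** *We have $I(X;Y\mid Y')\le\alpha+\beta$. Moreover, there is a random map $f$, independent of $(U,X,Y)$, such that*
$$\mathbb E_fH(f(X)\mid U)\le2\alpha+2,\qquad\mathbb E_fI(X;Y\mid f(X))\le\alpha+\beta,\qquad\mathbb E_fH(f(X))\ge I(X;Y).$$
*In particular, some $f$ satisfies $\Phi(f)\le7\alpha+3\beta+4$.*

*Proof.* The variables $U,Y,Y'$ are conditionally independent given $X$. Hence
$$I(X;Y\mid Y')\le I(U;Y\mid Y')+I(X;Y\mid U,Y')\le I(U;X\mid Y')+I(X;Y\mid U)=\beta+\alpha.$$

Let $R=(R_y)$ consist of independent exponential variables of mean $1$. Put
$$f(x)=\arg\min_yR_y/p_x(y),\qquad W=f(X).$$
Since $f(x)$ has law $p_x$, the variable $W$ is a version of $Y'$. Consequently,
$$I(X;Y\mid W,R)\le H(Y\mid W)-H(Y\mid X)=I(X;Y\mid Y')\le\alpha+\beta,$$
and $H(W\mid R)=I(X;W,R)\ge I(X;W)=I(X;Y)$.

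Sort the support of $q_U$ by increasing $R_y/q_U(y)$, and let $K$ be the rank of $W$. Then $(U,R,K)$ determines $W$. Fix $U=u$ and $X=x$, and abbreviate $p=p_x$, $q=q_u$. The winning value $s=R_W/p(W)$ is exponential of mean $1$ and independent of $W$. Given $W=y$ and $s$, the variables $R_z-sp(z)$ for $z\ne y$ are exponential of mean $1$. Thus $z$ precedes $y$ with probability at most $s\,q(z)p(y)/q(y)$, and
$$\mathbb E[K\mid u,x,W=y]\le1+p(y)/q(y).$$
Two applications of Jensen's inequality give
$$\mathbb E[\log K\mid u,x]\le\mathrm{KL}(p\|q)+\sum_{p(y)>0}p(y)\log\Big(1+\frac{q(y)}{p(y)}\Big)\le\mathrm{KL}(p\|q)+\log2.$$
Comparing the law of $K$ with the distribution $6/(\pi^2k^2)$ yields
$$H(W\mid U,R)\le H(K)\le2\,\mathbb E\log K+\log(\pi^2/6)\le2\alpha+2.\qquad∎$$

The second lemma removes the additive constant when little information is lost.

**Lemma 3.5.** *If $\alpha=\beta=\delta\le1/352$, then some $f$ satisfies $\Phi(f)\le704\,\delta\log(1/\delta)$, where the bound is $0$ for $\delta=0$.*

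*Proof.* **Step 1: classes.** Let $r_y$ be the law of $Y$ given $Y'=y$. By Lemma 3.4,
$$\mathbb E\,\mathrm{KL}(p_X\|r_{Y'})=I(X;Y\mid Y')\le2\delta.$$
Hence (F1) gives
$$\mathbb P\big(\mathrm{TV}(p_X,r_{Y'})>\tfrac18\big)\le64\delta,\qquad\mathbb P\big(\mathrm{TV}(p_X,q_U)>\tfrac18\big)\le32\delta.$$
Put $B_x=\{y:\mathrm{TV}(p_x,r_y)\le\frac18\}$, and call $x$ *regular* if $p_x(B_x)\ge\frac45$. The probability $\rho$ that $X$ is irregular is at most $320\delta$.

Let $x,x'$ be regular. If $B_x$ meets $B_{x'}$, then $\mathrm{TV}(p_x,p_{x'})\le\frac14$. Otherwise $\mathrm{TV}(p_x,p_{x'})\ge\frac35$. Since $\frac14+\frac14<\frac35$, the relation $\mathrm{TV}(p_x,p_{x'})\le\frac14$ is an equivalence relation on regular states. The sets $B_C=\bigcup_{x\in C}B_x$ are disjoint for distinct classes $C$.

On regular states, let $f(x)$ be the class of $x$. On irregular states, use new labels given by Lemma 3.4, applied to the triple conditioned on $X$ being irregular. Let $(\alpha_0,\beta_0)$ and $(\alpha_1,\beta_1)$ be the parameters of the triple conditioned on regular and on irregular $X$. Regularity is a function of $X$, so
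$$(1-\rho)\alpha_0+\rho\alpha_1\le\delta,\qquad(1-\rho)\beta_0+\rho\beta_1\le\delta.$$

**Step 2: information inside classes.** In this step we condition on $X$ being regular and write $C$ for its class. By (F2),
$$I(U;Y\mid C)\le\tfrac14I(U;X\mid C).$$
Also $I(U;X\mid C)-I(U;Y\mid C)=I(U;X\mid Y,C)\le\beta_0$. Thus $I(U;Y\mid C)\le\beta_0/3$, and
$$I(X;Y\mid C)=I(U;Y\mid C)+I(X;Y\mid U,C)\le\alpha_0+\beta_0/3.$$

**Step 3: predicting the label.** Let $F=2$ if $X$ is irregular, let $F=1$ if $X$ is regular and $\mathrm{TV}(p_X,q_U)>\frac18$, and let $F=0$ otherwise. On $\{F=0\}$, the class of $X$ is determined by $U$. For $x\in C$, data processing gives
$$\mathrm{KL}(p_x\|q_u)\ge\tfrac45\log\frac1{q_u(B_C)}-\log2.$$
Since $\sum_Cq_u(B_C)\le1$, the cross-entropy bound gives
$$\mathbb P(F=1)\,H(f(X)\mid U,F=1)\le\tfrac54(\delta+32\delta\log2)\le29\delta.$$
Combining the three cases,
$$\Phi(f)\le2H(F)+58\delta+(1-\rho)(3\alpha_0+\beta_0)+\rho(7\alpha_1+3\beta_1+4)\le2H(F)+1348\delta.$$
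Finally, $\theta=\mathbb P(F\ne0)$ is at most $352\delta\le1$. Therefore
$$H(F)\le\theta\log(2e/\theta)\le352\delta\,(\log(1/\delta)-4),$$
and the claim follows. ∎

*Proof of Theorem 3.3.* The lower bound is Proposition 3.2(1). For the upper bound, take $(U,X,Y)=(X_0,X_t,X_{2t})$. Then $\alpha=\beta=\delta_t$ by Lemma 2.1, and $D_t(f)\le\Phi(f)$ by Proposition 3.2(2).

Lemma 3.4 gives $D_t^*\le10\delta_t+4$. Lemma 3.5 gives the second bound in $\omega$ when $\delta_t\le1/352$. For $\delta>1/352$ we have $\delta\log(e+1/\delta)\ge\max\{\delta,\frac1{100}\}$, so the first bound implies the second. ∎

The construction is efficient. Given $\mathbf P^t$ and $\mu$, one trial needs one exponential sample per state and polynomially many arithmetic operations. By Markov's inequality, it achieves twice the stated bound with probability at least $\frac12$.

### 3.4. The Infinitesimal Part

Let $\mathbf Q$ be an irreducible generator. At the dual time $t(1+\epsilon)$, its semigroup is the DTPM
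$$\widetilde{\mathbf P}(t)=e^{t(1+\epsilon)\mathbf Q}=e^{t\mathbf Q}+t\mathbf Qe^{t\mathbf Q}\epsilon.\tag{3.2}$$

**Corollary 3.6.** *For $t>0$ we have $\mathrm{EI_d}(\widetilde{\mathbf P}(t))=I_t-b(t)\epsilon$, where $b(t)=-t\,dI_t/dt\ge0$, and*
$$\tfrac12b(2t)\le D_t^*\le\omega(b(t)).$$
*Every minimizer $f$ of $D_t$ satisfies $|H(f)-I_t|\le\omega(b(t))$. Any two minimizers induce the same partition outside a set of mass at most $2\omega(b(t))$.*

*Proof.* The matrix $e^{t\mathbf Q}$ is positive, so $I_t$ is smooth and the first formula is the chain rule. By Lemma 2.1, $I_t$ is convex and nonincreasing. Hence $\frac12b(2t)\le\delta_t\le b(t)$. Apply Theorem 3.3 and Proposition 3.2. ∎

A small infinitesimal part therefore certifies an essentially unique, nearly reversible macro-scale. The exponential of the standard part estimates its effective classification number. No gap in the spectrum is assumed.

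## 4. The Logarithmic Law

We now state the main result.

**Theorem 4.1.** *Let $0<\eta\le\frac12$ and let $T\ge2$ be an integer.*

1. *Every finite stationary Markov chain with*
$$I_T\ge(1-\eta)I_1,\qquad I_1\ge\eta^{-1}\log T\tag{4.1}$$
*has a coarse-graining $f$ such that $H(f)\ge\frac23I_T$ and*
$$N_1(f)\le\frac{144\,\eta}{\log T}\,H(f).$$

2. *There are positive symmetric TPMs satisfying (4.1), with $I_1$ arbitrarily large, for which every coarse-graining $f$ satisfies*
$$N_1(f)\ge\frac{\eta}{51\log T}\,H(f).$$

Part (2) places no restriction on the number or the sizes of the classes.

### 4.1. The Upper Bound

We prove a slightly more general statement that allows power-law decay.

**Proposition 4.2.** *Let $a>0$ and $T\ge2$. If $I_T\ge T^{-a}I_1$ and $I_T\ge1/a$, then some $f$ satisfies $H(f)\ge\frac23I_T$ and $N_1(f)\le72aH(f)$.*

*Proof.* If $a>1/72$, take the identity map. Otherwise, put $j=\lfloor\log_2T\rfloor\ge\frac12\log T$. The product of the ratios $I_{2t}/I_t$ over $t=1,2,4,\dots,2^{j-1}$ is at least $T^{-a}$. So one of these ratios is at least $e^{-2a}$, and for that $t$ we have $\delta_t\le2aI_t$.

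Since $aI_t\ge1$, Theorem 3.3 provides $f$ with $D_t(f)\le24aI_t$. By Proposition 3.2,
$$H(f)\ge(1-24a)I_t\ge\tfrac23I_t,\qquad N_1(f)\le48aI_t\le72aH(f).\qquad∎$$

*Proof of Theorem 4.1(1).* Take $a=2\eta/\log T$. Then $T^{-a}=e^{-2\eta}\le1-\eta$ and $aI_T\ge\eta I_1/\log T\ge1$. ∎

### 4.2. Partitions of Flat Tori

Let $d\ge2$. By (F4), there is a lattice $\Lambda\subset\mathbb R^d$ of covolume $1$ whose dual lattice satisfies
$$\sum_{\xi\in\Lambda^*\setminus\{0\}}e^{-2\pi^2|\xi|^2}\le(2\pi)^{-d/2}.\tag{4.2}$$
Let $X$ be uniform on $\mathbb T=\mathbb R^d/\Lambda$, and let $G,G'$ be standard Gaussian vectors, all three independent. The density of $\sqrt t\,G$ modulo $\Lambda$ is
$$k_t(x)=\sum_{v\in\Lambda}(2\pi t)^{-d/2}e^{-|x+v|^2/(2t)}=\sum_{\xi\in\Lambda^*}e^{-2\pi^2t|\xi|^2}e^{2\pi i\langle\xi,x\rangle}.$$
Condition (4.2) has two consequences:
$$\tfrac12\le k_1\le\tfrac32,\qquad e^{-2\pi^2\tau|\xi|^2}\le(2\pi)^{-\tau d/2}\le\tfrac12\quad\text{for }\xi\in\Lambda^*\setminus\{0\},\ \tau\ge1/d.\tag{4.3}$$

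**Theorem 4.3.** *Assume (4.2), let $1/d\le\tau\le1$, and put $X'=X+\sqrt\tau\,G'$. Every measurable map $f$ on $\mathbb T$ with finitely many values satisfies*
$$H(f(X))\le\big(2+8\log(1/\tau)\big)\,H\big(f(X')\mid f(X)\big).$$

The proof attaches a vector field to the partition: the best estimate of a Gaussian displacement from the label and the displaced point. If the label is predictable under a shift, this field changes little under the shift. The spectral gap in (4.3) then makes it nearly independent of the position. We show that this prevents the partition from acquiring much entropy at any single scale.

For a finite-valued measurable map $g$, discard the null classes and put
$$u_j(t,\cdot)=\mathbf 1_{\{g=j\}}*k_t,\qquad Y_t=X+\sqrt t\,G.$$
The functions $u_j$ are smooth and positive for $t>0$, and they solve $\partial_tu=\frac12\Delta u$. Since $Y_t$ is uniform and independent of $G$, we have $u_j(t,y)=\mathbb P(g(X)=j\mid Y_t=y)$. Define
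$$W_t^g(x,z)=-\sqrt t\,\nabla\log u_{g(x)}(t,x+\sqrt t\,z),\qquad m_g(t)=\mathbb E|W_t^g(X,G)|^2.$$
Differentiating the Gaussian convolution gives
$$W_t^g(X,G)=\mathbb E[G\mid g(X),Y_t].\tag{4.4}$$
Finally, put
$$w_t^g(z)=\mathbb E\,W_t^g(X,z),\qquad V_g(t)=\mathbb E|W_t^g(X,G)-w_t^g(G)|^2.$$

We need two lemmas. The first uses de Bruijn's identity and the usual formula for the derivative of Fisher information; see [5, 16].

**Lemma 4.4.** *For every $t>0$,*
$$H(g(X)\mid Y_t)=\frac12\int_0^tm_g(r)\frac{dr}r,\qquad H(g(X))=\frac12\int_0^\infty m_g(r)\frac{dr}r,\tag{4.5}$$
*and*
$$m_g(t)\le\int_0^\infty V_g(r)\frac{dr}r.\tag{4.6}$$

*Proof.* Put $J(t)=\sum_j\int u_j|\nabla\log u_j|^2$, so that $m_g=tJ$. The derivative of
$$H(g(X)\mid Y_t)=-\sum_j\int u_j\log u_j$$
is $J/2$. The functions $u_j$ take values in $[0,1]$. They converge in $L^1$ to indicators as $t\to0$, and uniformly to $\mathbb P(g(X)=j)$ as $t\to\infty$. This proves (4.5).

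Let $u=u_j$ and $\ell=\log u$. Then $\partial_t\ell=\frac12(\Delta\ell+|\nabla\ell|^2)$. Integration by parts and Bochner's identity give
$$\frac d{dt}\int u|\nabla\ell|^2=\int u\Big(\nabla\ell\cdot\nabla\Delta\ell-\tfrac12\Delta|\nabla\ell|^2\Big)=-\int u\|\nabla^2\ell\|_F^2.$$
Since $\nabla_zW_t^g(x,z)=-t\nabla^2\log u_{g(x)}(t,x+\sqrt t\,z)$, it follows that
$$t\,m_g'(t)=m_g(t)-\mathbb E\|\nabla_zW_t^g(X,G)\|_F^2.$$
By (4.4), $\mathbb Ew_t^g(G)=0$. The map $w_t^g$ is smooth and Lipschitz, so (F3) and Jensen's inequality give
$$\mathbb E|w_t^g(G)|^2\le\mathbb E\|\nabla w_t^g(G)\|_F^2\le\mathbb E\|\nabla_zW_t^g(X,G)\|_F^2.$$
Therefore
$$t\,m_g'(t)\le m_g(t)-\mathbb E|w_t^g(G)|^2=V_g(t).$$
The integrals in (4.5) are finite, so $m_g$ tends to $0$ along some sequence $t_i\downarrow0$. Integrating from $t_i$ to $t$ and passing to the limit proves (4.6). ∎

**Lemma 4.5.** *For every finite-valued measurable $f$ and every $v\in\mathbb T$,*
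$$\int_0^\infty\mathbb E\big|W_t^f(X+v,G)-W_t^f(X,G)\big|^2\frac{dt}t\le8\,H\big(f(X+v)\mid f(X)\big).$$

*Proof.* Let $g(x)=(f(x),f(x+v))$. The pairs $(X+v,G)$ and $(X,G)$ have the same law, and $Y_t+v$ generates the same $\sigma$-field as $Y_t$. Thus (4.4) gives
$$W_t^f(X,G)=\mathbb E[G\mid f(X),Y_t],\qquad W_t^f(X+v,G)=\mathbb E[G\mid f(X+v),Y_t].$$
Both are conditional expectations of $W_t^g(X,G)$, and both have second moment $m_f(t)$. Each therefore lies at squared $L^2$-distance $m_g(t)-m_f(t)$ from $W_t^g(X,G)$. So the expectation in the lemma is at most $4(m_g(t)-m_f(t))$. By (4.5), the integral of this bound against $dt/t$ equals $8\,(H(g(X))-H(f(X)))$. ∎

*Proof of Theorem 4.3.* Put $h=H(f(X')\mid f(X))=H(f(X)\mid f(X'))$. For every square-integrable $\Psi:\mathbb T\to\mathbb R^d$, Parseval's identity and (4.3) give
$$\mathbb E|\Psi(X')-\Psi(X)|^2=2\sum_{\xi\ne0}\big(1-e^{-2\pi^2\tau|\xi|^2}\big)|\widehat\Psi(\xi)|^2\ge\mathbb E|\Psi(X)-\mathbb E\Psi(X)|^2.$$
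Apply this to $\Psi=W_t^f(\cdot,z)$ and average over Gaussian $z$. Then average Lemma 4.5 over $v=\sqrt\tau\,G'$. The result is
$$\int_0^\infty V_f(t)\frac{dt}t\le8\,H\big(f(X')\mid f(X),G'\big)\le8h.$$
By (4.6), $m_f(t)\le8h$ for all $t>0$. Moreover, $H(f(X)\mid Y_\tau)\le H(f(X)\mid f(Y_\tau))=h$. Hence (4.5) gives
$$H(f(X)\mid Y_1)\le h+4h\log(1/\tau).$$

Since $k_1\ge\frac12$, the increment $Y_1-X$ can be generated by tossing an independent fair coin and using a uniform increment on heads. On heads, $Y_1$ is independent of $X$. Conditioning on the coin gives $H(f(X)\mid Y_1)\ge\frac12H(f(X))$, and the theorem follows. ∎

### 4.3. The Lower Bound

*Proof of Theorem 4.1(2).* Put $\lambda=\eta^{-1}\log(4\pi eT)$ and $\tau=e^{-\lambda}$. Take any $d\ge1/\tau$ and a lattice satisfying (4.2).

**Step 1: information persists.** Let $\mathcal I(t)=I(X;Y_t)=\int k_t\log k_t$. For $0<t\le1$,
$$\frac d2\log\frac1{2\pi et}\le\mathcal I(t)\le\frac d2\log\frac2t.\tag{4.7}$$
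The lower bound holds because $k_t$, lifted to $\mathbb R^d$, dominates the Gaussian density. For the upper bound, the two series for $k_t$ give
$$\max k_t=k_t(0)\le t^{-d/2}k_1(0)\le(2/t)^{d/2}.$$
Since $T\tau\le1$, we obtain
$$\mathcal I(T\tau)\ge\frac d2\big((1-\eta)\lambda+\log2\big)>(1-\eta)\frac d2(\lambda+\log2)\ge(1-\eta)\mathcal I(\tau).\tag{4.8}$$
Also $\lambda>8$, so $\mathcal I(\tau)>d$.

**Step 2: a finite chain.** Divide a fundamental parallelepiped of $\Lambda$ into $\nu^d$ congruent cells by cutting each edge into $\nu$ equal parts. Let $P_{yx}$ be the probability that $X'$ lies in cell $y$, given that $X$ lies in cell $x$. This TPM is positive and symmetric.

As $\nu\to\infty$, the step function $\nu^dP_{yx}$ converges uniformly to the kernel of convolution by $k_\tau$. Its $T$-fold composition therefore converges uniformly to the kernel of convolution by $k_{T\tau}$. Thus $I_1\to\mathcal I(\tau)$ and $I_T\to\mathcal I(T\tau)$. By (4.8), for large $\nu$ we have $I_T\ge(1-\eta)I_1$ and $I_1\ge d$. Taking $d$ large gives (4.1), with $I_1$ as large as desired.

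**Step 3: every coarse-graining is noisy.** The pair $(X_0,X_1)$ has exactly the law of the cells containing $(X,X')$. So Theorem 4.3 gives $H(f)\le(2+8\lambda)N_1(f)$ for every $f$. Since $\log(4\pi eT)\le6.1\log T$ and $\eta\le\frac12$, we have $2+8\lambda\le51\eta^{-1}\log T$. ∎

**Remark 4.6.** The choice of lattice is essential. The bounds (4.7) also hold for $\Lambda=\mathbb Z^d$. On that torus, halving every coordinate produces $d$ independent bits, each of which flips with probability at most $2\sqrt\tau$. The relative noise is then $O(\sqrt\tau\log(1/\tau))$, as the analogy with Cheeger's inequality suggests.

### 4.4. Prediction from the Micro-State

The logarithm arises because the macro-variable must predict itself. If prediction may use the micro-state, a bound of order $\eta/T$ holds.

**Proposition 4.7.** *Let $0<\eta\le\frac12$ and $T\ge2$. If $I_T\ge(1-\eta)I_1$ and $I_1\ge T/\eta$, then some $f$ satisfies $H(f)\ge\frac12I_T$ and*
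$$H(f_1\mid X_0)\le\frac{24\eta}T\,H(f).$$

*Proof.* Apply Lemma 3.4 to $(X_0,X_1,X_T)$. By Lemma 2.1,
$$\alpha=I_{T-1}-I_T\le\frac{I_1-I_T}{T-1}\le\frac{2\eta I_1}T.$$
Hence $\mathbb E_fH(f_1\mid X_0)\le6\eta I_1/T\le12\eta I_T/T$, while $\mathbb E_fH(f)\ge I_T$. Some realization therefore satisfies
$$H(f)-\frac T{24\eta}H(f_1\mid X_0)\ge\tfrac12I_T,$$
which gives both claims. ∎

The proposition applies to the chains of Theorem 4.1(2) once $d\ge T/\eta$. For large $T$, that lower bound therefore cannot be obtained by estimating $N_1(f)\ge H(f_1\mid X_0)$ and applying a strong data processing inequality.

## 5. Singular Values

This section compares EI with the singular-value indicators of [17, 19]. The first proposition proves the inequality conjectured in [19, Section 2.2.1]. The second shows that singular values cannot replace $I_t$ in the preceding results.

**Proposition 5.1.** *Every TPM $\mathbf P$ with singular values $\sigma_1,\dots,\sigma_n$ satisfies*
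$$\mathrm{EI}(\mathbf P)\le\log\sum_i\sigma_i^p\qquad(0<p\le2).$$

**Proposition 5.2.** *For every $\theta\in(0,1)$, there are irreducible symmetric generators $\mathbf Q,\mathbf Q'$ with the same eigenvalues and the following properties.*

1. *For $e^{\mathbf Q}$, the identity map has effectiveness at most $\theta$, and some coarse-graining has effectiveness at least $1-\theta$.*
2. *For $e^{\mathbf Q'}$, every nonconstant coarse-graining has effectiveness at most $\theta$.*

*For every $t$, the two DTPMs (3.2) have identical dual-valued Ky Fan $p$-$k$-norms.*

*Proof of Proposition 5.1.* Put $s=p/2$, $\mathbf B=\mathbf{PP}^\top$, $d_y=\sum_xP_{yx}$ and $\mathbf D=\mathrm{diag}(d_y)$. Jensen's inequality gives
$$v^\top\mathbf Bv=\sum_x\Big(\sum_yP_{yx}v_y\Big)^2\le v^\top\mathbf Dv.$$
The function $r\mapsto r^{s-1}$ is operator decreasing on $(0,\infty)$ [1, Chapter V]. Hence, for $\kappa>0$,
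$$\mathrm{tr}\big(\mathbf B(\mathbf B+\kappa\mathbf I)^{s-1}\big)\ge\mathrm{tr}\big(\mathbf B(\mathbf D+\kappa\mathbf I)^{s-1}\big).$$
Let $\kappa\to0$, and let $(X,Y)$ have joint law $P_{yx}/n$. Then
$$\sum_i\sigma_i^p\ge\sum_{x,\,y:\,d_y>0}P_{yx}^2d_y^{s-1}=\mathbb E\Big[\frac{nP_{YX}}{d_Y}\,d_Y^s\Big]\ge\exp\big(\mathrm{EI}(\mathbf P)+s\,\mathbb E\log d_Y\big).$$
Finally, $\mathbb E\log d_Y=\log n-H(Y)\ge0$. ∎

*Proof of Proposition 5.2.* There are arbitrarily large $3$-regular graphs whose random walks have spectral gap at least a fixed $\gamma\in(0,1]$ [8]. Choose $s$ with $e^{-\gamma s}=\theta/2$. Let $\mathbf Q$ generate two independent coordinates. The first walks at rate $s$ on such a graph with $m$ vertices. The second is resampled uniformly from $m'$ states at rate $s$.

The first coordinate has noise at most $H(\mathrm{Poisson}(s))+s\log3$, independently of $m$. Its effectiveness is therefore at least $1-\theta$ for large $m$. Also,
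$$I_1\le\log m+\tfrac\theta2\log m'\le\theta\log(mm')$$
for large $m'$. This proves (1).

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $-\mathbf Q$, so that $\lambda_2\ge\gamma s$. Choose nested partitions with $1,2,\dots,n$ blocks, and let $\mathbf E_j$ average over the blocks of the $j$-th partition. Set
$$\mathbf Q'=\sum_{j=1}^{n-1}(\lambda_{j+1}-\lambda_j)(\mathbf E_j-\mathbf I).$$
This is an irreducible symmetric generator. For $j\ge2$, it acts as $-\lambda_j$ on the one-dimensional range of $\mathbf E_j-\mathbf E_{j-1}$. Its summands commute, so
$$e^{\mathbf Q'}=(1-e^{-\lambda_2})\mathbf E_1+e^{-\lambda_2}\mathbf M$$
for some TPM $\mathbf M$. Convexity of mutual information in the channel gives $I(f_0;f_1)\le e^{-\lambda_2}H(f)$, which proves (2).

The matrices $\mathbf Q$ and $\mathbf Q'$ are orthogonally similar, and hence so are their DTPMs (3.2). The dual-valued Ky Fan norms are unitarily invariant [17], so they agree. ∎

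Proposition 5.2 concerns the DTPMs (3.2). It makes no claim about the DTPM fitted to data in the experiment of [17].

## 6. Conclusions

Under stationary weighting, slow decay of effective information forces a nearly deterministic macro-scale. In the range (4.1), the worst-case relative noise is of the order of the fraction of information lost per doubling of time. In continuous time, this logarithmic rate of loss is the infinitesimal part of the dual-valued EI. Table 1 collects the main bounds.

**Table 1.** Summary of the bounds, with $0<\eta\le\frac12$ and $T\ge2$.

| Quantity | Assumptions | Bound | Result |
|---|---|---|---|
| Worst case of $\min_fN_1(f)/H(f)$ | (4.1) | between $\frac{\eta}{51\log T}$ and $\frac{144\eta}{\log T}$ | Theorem 4.1 |
| $\min_fH(f_1\mid X_0)/H(f)$ | (4.1) and $I_1\ge T/\eta$ | at most $24\eta/T$ | Proposition 4.7 |
| $D_t^*$ | finite stationary chain | between $\delta_t$ and $\omega(\delta_t)$ | Theorem 3.3 |
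| $D_t^*$ | irreducible generator | between $\frac12b(2t)$ and $\omega(b(t))$ | Corollary 3.6 |
| $\mathrm{EI}(\mathbf P)$ | any TPM, $0<p\le2$ | at most $\log\sum_i\sigma_i^p$ | Proposition 5.1 |

Three questions remain. We do not know whether the logarithmic factor in $\omega$ is needed as $\delta\to0$. Proposition 4.2 is shown to be sharp only when $a\log T\le1$, and a better bound may hold when most of the information is lost. Finally, our extremal chains come from tori of dimension at least $(4\pi eT)^{1/\eta}$. It would be useful to know the smallest systems in which the logarithmic obstruction appears, and whether it occurs in multiscale models such as those of [6].

## References

[1] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[2] J. E. Cohen, Y. Iwasa, G. Rautu, M. B. Ruskai, E. Seneta, and G. Zbaganu, Relative entropy under mappings by stochastic matrices, *Linear Algebra Appl.*, 179 (1993).

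[3] F. Eberhardt and L. L. Lee, Causal emergence: When distortions in a map obscure the territory, *Philosophies*, 7 (2022).

[4] M. Faccin, M. T. Schaub, and J.-C. Delvenne, State aggregations in Markov chains and block models of networks, *Phys. Rev. Lett.*, 127 (2021); arXiv:2005.00337.

[5] D. Guo, S. Shamai, and S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, *IEEE Trans. Inform. Theory*, 51 (2005).

[6] A. Jansma and E. Hoel, Engineering emergence, arXiv:2510.02649, 2025.

[7] E. P. Hoel, L. Albantakis, and G. Tononi, Quantifying causal emergence shows that macro can beat micro, *Proc. Natl. Acad. Sci. USA*, 110 (2013).

[8] S. Hoory, N. Linial, and A. Wigderson, Expander graphs and their applications, *Bull. Amer. Math. Soc.*, 43 (2006).

[9] S. Khot and A. Naor, Nonembeddability theorems via Fourier analysis, *Math. Ann.*, 334 (2006).

[10] J. R. Lee, S. Oveis Gharan, and L. Trevisan, Multiway spectral partitioning and higher-order Cheeger inequalities, *J. ACM*, 61 (2014).

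[11] C. T. Li and V. Anantharam, A unified framework for one-shot achievability via the Poisson matching lemma, *IEEE Trans. Inform. Theory*, 67 (2021).

[12] C. T. Li and A. El Gamal, Strong functional representation lemma and applications to coding theorems, *IEEE Trans. Inform. Theory*, 64 (2018).

[13] Y. Li, A sharp higher-order Cheeger inequality, arXiv:2609.35369, 2026.

[14] K. Makarychev, Y. Makarychev, A. Romashchenko, and N. Vereshchagin, A new class of non-Shannon-type inequalities for entropies, *Commun. Inf. Syst.*, 2 (2002).

[15] C. L. Siegel, A mean value theorem in geometry of numbers, *Ann. of Math.*, 46 (1945).

[16] C. Villani, A short proof of the "concavity of entropy power", *IEEE Trans. Inform. Theory*, 46 (2000).

[17] T. Wei, W. Ding, and Y. Wei, Dual-valued functions of dual matrices with applications in causal emergence, arXiv:2411.08377, 2024.

[18] J. Wentworth and D. Lorell, Natural latents: Latent variables stable across ontologies, arXiv:2509.03780, 2025.

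[19] J. Zhang, R. Tao, K. H. Leong, M. Yang, and B. Yuan, Dynamical reversibility and a new theory of causal emergence based on SVD, arXiv:2402.15054, 2024.
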